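# Sublinear-Time Model-Based Compressive Sensing with Uniform Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal $x\in\mathbb R^n$ is tree-sparse if its support lies in a rooted subtree with $k$ nodes. One matrix $A$ with $O(k)$ rows suffices to recover every such signal from noisy measurements $y=Ax+e$. Hegde, Indyk and Schmidt showed that each bit of precision then costs $O(n\log n+k^2\operatorname{polylog}n)$ time. Their algorithm computes a vector of length $n$ in every iteration, although its input and output have size $O(k)$.

We go below linear time while keeping $O(k)$ measurements. For every fixed $\gamma>0$ and every $k$, we construct a matrix with $O(k)$ rows and columns of norm at most 1, together with a randomized decoder that spends $O(kn^\gamma)$ time per bit of precision. The same matrix works for all tree-sparse signals and all noise vectors. The error is $O(\sqrt{\log\log k})\,\|e\|_2$. It can be reduced to $O(\|e\|_2)$ at an additive cost of $O(n\log n\log\log\log k)$, independent of the precision.

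**Keywords:** Model-based compressive sensing, tree-sparsity, sublinear-time algorithms, uniform recovery, expanders.

## 1 Introduction

In compressive sensing we observe $y=Ax+e$, where $A\in\mathbb R^{m\times n}$ has few rows and $e$ is noise, and we want to approximate $x$. For arbitrary $k$-sparse signals, stable recovery takes $\Theta(k\log\frac nk)$ measurements [FR13]. Baraniuk et al. [BCDH10] showed that the logarithm disappears for suitably structured supports. The standard example is *tree-sparsity*: the coordinates are the nodes of a tree, and the support lies in a rooted subtree with $k$ nodes.

Hegde, Indyk and Schmidt [HIS14, Theorem 3] gave a fast scheme for this model. Their matrix has $O(k)$ rows. For every tree-sparse $x$, every $e$, and a precision parameter $\tau\ge1$, their algorithm returns $\hat x$ with

$$\|x-\hat x\|_2\le O(\|e\|_2)+2^{-\tau}\|x\|_2 \tag{1}$$

in time $O((n\log n+k^2\log n\log^2(k\log n))\,\tau)$. Taking $\tau=\log(\|x\|_2/\|e\|_2)$ gives error $O(\|e\|_2)$. The guarantee is *uniform*: $x$ and $e$ may be chosen after $A$ is known.

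Since $y$ and $\hat x$ have only $O(k)$ nonzero entries, one may hope for a running time close to $k$. There are two obstacles.

1. Model-based algorithms multiply a residual by $A^T$ and project the result into the model. This takes $\Omega(n)$ time, however fast the matrix and the projection are.
2. Sublinear-time algorithms for ordinary sparsity hash the coordinates one by one. This destroys the structure that makes $O(k)$ rows sufficient. Moreover, an adversary who knows the hash functions can hide a large coefficient behind many small ones.

**Our contributions.** Fix any $0<\gamma\le1/2$.

1. Our main result (Theorem 3) is a uniform scheme with $O(k)$ rows and recovery time $O(kn^\gamma\tau)$, for every $k$. Its error is $O(\sqrt{\log\log k})\|e\|_2+2^{-\tau}\|x\|_2$. For small $\gamma$, the time is polynomially smaller than $n$ whenever $k\le n^{1-\Omega(1)}$. It is within a factor $n^\gamma\tau$ of the output size. In $\ell_p$ with $1\le p<2$, the error bound is the one implied by (1), with no extra factor.
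2. As a consequence (Corollary 1), guarantee (1) itself can be met in time $O(kn^\gamma\tau+n\log n\cdot\min\{\tau,\log\log\log k\})$. This is never worse than the bound of [HIS14]. It has no $k^2$ term, and its nearly linear part stays bounded as the precision grows.

| Scheme | Rows | Recovery time | Factor on $\Vert e\Vert_2$ |
|---|---|---|---|
| [BCDH10] | $O(k)$ | $O(nk\tau)$ | $O(1)$ |
| [HIS14] | $O(k)$ | $O((n\log n+k^2\operatorname{polylog}n)\tau)$ | $O(1)$ |
| Theorem 3 | $O(k)$ | $O(kn^\gamma\tau)$ | $O(\sqrt{\log\log k})$ |
| Theorem 3, deterministic decoder | $O(k)$ | $O(k^2n^\gamma\tau)$ | $O(\sqrt{\log\log k})$ |
| Corollary 1 | $O(k)$ | $O(kn^\gamma\tau+n\log n\log\log\log k)$ | $O(1)$ |

**Table 1.** Uniform $\ell_2$ recovery schemes for the tree-sparsity model.

We do not know whether the factor $\sqrt{\log\log k}$ can be avoided in time $O(kn^\gamma\tau)$. We also do not claim that our matrix has the model-RIP, or that the whole matrix can be applied quickly; the decoder needs neither. We normalize by requiring columns of norm at most 1. This is the column scale of a model-RIP matrix, so the noise bound does not come from rescaling.

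**Our techniques.**

1. We cut the tree into overlapping pieces of depth $\Theta(\gamma\log n)$ and hash each piece as a whole. The image is a structured signal in a forest with fewer than $kn^\gamma$ nodes, where model-based recovery is affordable.
2. Collisions leave an exceptional set of wrong coordinates, which again belongs to the model. We remove it in $O(\log\log k)$ stages. Later stages use many repetitions to defeat the adversary, but the decoder reads only $O(\log n)$ of them.
3. All stages share $O(k)$ rows, so earlier errors act as amplified noise in later stages. Losing a constant factor per stage would cost $\operatorname{polylog}k$. We show that the errors instead add almost orthogonally, and we bound their effect on all later stages with one concentration inequality.

**Related work.** Tree projections were improved after [HIS14] by Backurs, Indyk and Schmidt [BIS17] and by Huang et al. [HJLW17], who reach linear time. These algorithms still read a vector of length $n$. The same holds for recovery based on fast embeddings such as [AC09, Chi26, SX26].

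For ordinary sparsity, Gilbert et al. [GSTV07] obtain a uniform $\ell_2/\ell_1$ guarantee with $k\operatorname{polylog}n$ rows in time $k^2\operatorname{polylog}n$. Uniform $\ell_1/\ell_1$ schemes with $O(k\log n)$ rows and sublinear decoding appear in [PS12, GLPS17]. From these papers we borrow separate measurements for different scales, digit tests, two-layer hashing, and the iteration of weak recovery steps. Hashing whole blocks was used for block-sparsity by Price [Pri11]. An adaptive sublinear-time Fourier algorithm for that model is given in [CKSZ17].

The preprint [KC12] proposes a fixed dense matrix with a randomized decoder, and states a sublinear time bound that is at least quadratic in $k$. It sketches the gradient $A^Tr$ with an error guarantee relative to the tail of that vector, whose squared norm is of order $(n/m)\|r\|_2^2$. At constant sketch accuracy and $k\log n\ll n$, the zero vector meets this guarantee. We therefore do not see how to derive (1) from it, and we do not use it. We know of no other sublinear-time uniform scheme with $O(k)$ rows for tree-sparsity.

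## 2 Preliminaries

**Structured sparsity.** The coordinates are the nodes of a perfect $d$-ary tree. Let $\mathcal M_k$ be the set of vectors supported in a connected subtree that contains the root and has at most $k$ nodes. A matrix has the $(\delta,k)$-*model-RIP* if it preserves squared norms on $\mathcal M_k$ up to a factor $1\pm\delta$. The ordinary RIP requires this for all $k$-sparse vectors. As in [HIS14], we assume $k\ge\log_dn$. Otherwise, delete the unreachable levels and let $n$ count the remaining nodes.

**Conventions.** Fix $d\ge2$ and $0<\gamma\le1/2$, and put $\beta=\gamma/100$. The letter $C$ denotes constants that depend only on $d$ and $\gamma$. We then fix an integer $\Lambda$ that is sufficiently large in terms of these constants. The notation $O(\cdot)$ may depend on $\Lambda$, but $C$ never does. Finally, $n$ is large in terms of $\Lambda$; for bounded $n$ the identity matrix proves our results.

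We write $\|\cdot\|$ for the Euclidean or operator norm, and $z_T$ for $z$ with its entries outside $T$ set to zero. Arithmetic has unit cost. The decoder has random access to the stored random choices that define $A$, and it outputs a list of nonzero entries.

**Forests.** Let $h=\lceil\log_2n\rceil$ and $\ell=\lceil\beta\log_dn\rceil$. Let $V$ be the perfect $d$-ary tree with $2\ell$ levels, so $|V|\le Cn^{2\beta}$. A *forest* is a set $U\times V$ with $|U|\le n^2$. A node $(u,a)$ has *index* $u$ and *address* $a$. The root of $V$ has weight $h$, and every other address has weight 1. For $T\subseteq U\times V$, put

$$T_a=\{u:(u,a)\in T\},\qquad \operatorname{cost}(T)=\sum_a\operatorname{wt}(a)\,|T_a|.$$

We will often bound costs one address at a time.

A set $T$ is *closed* if $T_a\subseteq T_{a'}$ whenever $a'$ is the parent of $a$. A nonempty closed set costs at least $h$, and the closure of one node costs at most $2h$. Let $\mathcal F_s$ be the set of vectors supported on a closed set of cost at most $s$, and define

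$$\|z\|_{(s)}=\max\{\|z_T\|:\ T\text{ closed},\ \operatorname{cost}(T)\le s\}.$$

The next lemma is proved in Appendix A.

**Lemma 1.**

(a) *For $t\ge1$, a forest has at most $\exp(Ct)$ closed sets of cost at most $t$.*

(b) *If $T$ is closed and $\operatorname{cost}(T)\ge s\ge6h$, then $\|z_T\|^2\le3\operatorname{cost}(T)\|z\|_{(s)}^2/s$.*

(c) *There are an integer $K$ with $h\le K\le Ck$ and an injection $\iota:[n]\to[n]\times V$, computable and invertible in $O(\log n)$ time, that maps $\mathcal M_k$ into $\mathcal F_K$. The preimage of a closed set of cost $t$ lies in a rooted subtree with at most $t$ nodes.*

It therefore suffices to recover signals in $\mathcal F_K$ on the forest $[n]\times V$. At the end we discard the columns and output coordinates outside the image of $\iota$, which cannot increase the error.

## 3 Recovery in a small forest

We first give a decoder for forests that are small enough to scan. Its projection step uses the Lagrangian relaxation of tree approximation [Don97, HIS14]. We need a local guarantee, because the vectors to be projected can have a large total norm.

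**Lemma 2.** *Let $s\ge6h$, and let $b$ be a vector on a forest with $M$ nodes. In time $O(M\log(Ms))$ we can find a closed set $L=\mathrm{Threshold}(b,s)$ of cost at most $s$ with the following property. For every closed $T$ of cost at most $s/2$ and every $z$ supported on $T$,*

$$\|b_{T\setminus L}\|^2\le12\,\frac{\operatorname{cost}(T)}{s}\,\|b-z\|_{(s)}^2 .$$

*Proof.* If the closure of $\operatorname{supp}b$ costs at most $s$, return it. Otherwise, find by sorting the largest $\theta_0>0$ for which the closure of $\{i:b_i^2\ge\theta_0\}$ costs more than $s$.

Let $L_\theta$ maximize $\|b_L\|^2-\theta\operatorname{cost}(L)$ over closed sets $L$. A bottom-up dynamic program finds it in time $O(M)$. Try $\theta=2^i\theta_0/s$ for $i=0,1,\dots$, and return the first $L_\theta$ of cost at most $s$. Every leaf of $L_\theta$ has squared value at least $\theta$, so the search stops at the latest when $\theta>\theta_0$.

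Put $\rho=\|b-z\|_{(s)}$. Some $i\notin T$ has $b_i^2\ge\theta_0$, so $\theta_0\le\rho^2$. If $\theta$ is rejected, comparing $L_\theta$ with $L_\theta\cap T$ and using Lemma 1(b) gives

$$\tfrac12\theta\operatorname{cost}(L_\theta)\le\theta\operatorname{cost}(L_\theta\setminus T)\le\|b_{L_\theta\setminus T}\|^2\le3\operatorname{cost}(L_\theta)\rho^2/s .$$

Hence the accepted $\theta$ is at most $12\rho^2/s$. Comparing $L$ with $L\cup T$ gives $\|b_{T\setminus L}\|^2\le\theta\operatorname{cost}(T)$. ∎

We use this projection in iterative hard thresholding [BD09].

**Algorithm 1 (InnerRecover)** Recovery in a small forest

```
function InnerRecover(y, G, s, τ)
    z ← 0
    repeat τ times
        b ← z + Gᵀ(y − Gz)
        L ← Threshold(b, s),   z ← b_L
    return (z, L)
```

In the following guarantee, the unmodeled part $z_1$ enters with the small coefficient $\delta$. This will keep errors from multiplying across stages.

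**Theorem 1.** *Let $s\ge6h$ and $\delta\le1/6$. Suppose $\|(G^TG-I)z\|_{(s)}\le\delta\|z\|$ for all $z\in\mathcal F_{2s}$. Let $y=G(z_0+z_1)+e$, where $z_0$ is supported on a closed set $T$ of cost at most $\delta^2s$. Then the output $(\hat z,L)$ of InnerRecover satisfies*

$$\|(\hat z-z_0-z_1)_{L\cup T}\|\le C\big(\delta\|z_1\|+\|(G^TG-I)z_1\|_{(s)}+\|e\|+2^{-\tau}\|z_0\|\big).$$

*In particular, taking $z_0=z_1=0$ shows that $\|\hat z\|\le C\|y\|$ for every $y$.*

*Proof.* The hypothesis gives $\|Gw\|^2\le2\|w\|^2$ for $w\in\mathcal F_s$, so $\|G^Te\|_{(s)}\le2\|e\|$. Put $\eta=\|(G^TG-I)z_1\|_{(s)}+2\|e\|$.

Consider an iteration that starts from $z$, and let $r=\|z-z_0\|$. Then $b=z_0+z_1+\xi$, where

$$\xi=(G^TG-I)(z_0-z+z_1)+G^Te,\qquad\|\xi\|_{(s)}\le\delta r+\eta .$$

Thus $\rho:=\|b-z_0\|_{(s)}\le\|z_1\|+\delta r+\eta$. Lemma 2 gives $\|b_{T\setminus L}\|\le4\delta\rho\le\rho$. Consequently,

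$$\|b_L-z_0\|\le\|(b-z_0)_L\|+\|(b-z_0)_{T\setminus L}\|+\|b_{T\setminus L}\|\le3\rho\le\tfrac r2+3(\|z_1\|+\eta).$$

So the last iteration starts with $r\le2^{1-\tau}\|z_0\|+6(\|z_1\|+\eta)$. In that iteration,

$$(\hat z-z_0-z_1)_{L\cup T}=\xi_{L\cup T}-b_{T\setminus L}.$$

This vector has norm at most $2(\delta r+\eta)+4\delta\rho$, which gives the claim. ∎

## 4 Weak recovery for the tree-sparsity model

Stage $j$ reduces the cost of the exceptional set from $t_j$ to $t_{j+1}$, where

$$t_0=K,\qquad\lambda_j=\Lambda^{(1+\beta)^j},\qquad t_{j+1}=t_j/\lambda_j .$$

By induction, $\lambda_j=\Lambda(K/t_j)^\beta$. Let $J$ be the first index with $t_J<h$; then $J=O(\log\log k)$. Put $m^*=\Lambda^{20}K$, and for $0\le j<J$ set

$$\alpha_j^2=\max\{2^{-j},1/J\},\qquad s_j=\lambda_j^3t_j,\qquad m_j=\lceil\lambda_j^6t_j\rceil,$$

$$R_j=\lceil\alpha_j^2m^*/m_j\rceil,\qquad\varepsilon_j=\lambda_j^{-12},\qquad\mu_j=\lambda_j^{10}.$$

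Stage $j$ has $R_j$ repetitions with $m_j$ rows each. The definitions give $\sum_j\alpha_j^2\le3$ and

$$8^j\Lambda\le\lambda_j=O(n^\beta),\qquad\lambda_j^{20}t_j\le m^*,\qquad R_j\ge\frac{m^*}{\lambda_j^7t_j}\ge\lambda_j^{13}. \tag{2}$$

It follows that

$$\sum_j\lambda_js_j\le m^*,\qquad\frac{m^*}{\mu_jR_j}\le\frac{t_j}{\lambda_j^3}. \tag{3}$$

We drop the subscript $j$ when the stage is fixed.

### 4.1 Hashing the forest

Let $B=\lceil m^*n^{14\beta}\rceil$. For every stage and every $r\in[R]$, choose an independent uniformly random function $\pi_r:[n]\to[B]$. A *bucket* is a pair $(r,b)\in[R]\times[B]$. The *edge* $(u,r)$ ends in the bucket $(r,\pi_r(u))$, and we say that this bucket contains $u$. Appendix B proves the following properties.

**Lemma 3.** *With probability at least $1-n^{-3}$, the following hold in every stage, for all $Y\subseteq[n]$ with $|Y|\le m^*$ and all sets $X$ of at most $Rs$ buckets.*

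- **(H1)** *$Y$ occupies at least $(1-\varepsilon)R|Y|$ buckets.*
- **(H2)** *At most $C|Y|$ edges of $Y$ end in buckets containing more than $\mu$ elements of $Y$.*
- **(H3)** *At most $C|X|/R$ indices in $[n]$ have $R/20$ or more edges ending in $X$.*

From now on, fix hash functions with these properties. Let $P=\lceil1/\beta\rceil$ and $Q=\lceil n^\beta\rceil$, and write each $u\in[n]$ with digits $u_1,\dots,u_P\in[Q]$. Define a linear map $S_r$ into the small forest $([B]\times[P]\times[Q])\times V$ by

$$(S_rv)_{(b,p,q),a}=\sum_{u:\ \pi_r(u)=b,\ u_p=q}v_{u,a}.$$

The small forest has $M=O(kn^{17\beta})\le n^2$ nodes, and $\|S_r\|\le\sqrt{Pn}\le n$. For fixed $b$ and $a$, its coordinates form a $P\times Q$ *array* $(b,a)$. Addresses are preserved, so a closed set of cost $t$ maps to a closed set of cost at most $Pt$.

The map $S_r$ can amplify a signal greatly, but only on few coordinates. Given a closed set $T$, call a coordinate of the small forest *crowded* if more than $\mu$ nodes of $T$ map to it. The crowded coordinates form a closed set $X_r^T$. Let $S_r^{[T]}$ be $S_r$ followed by setting these coordinates to zero.

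**Lemma 4.** *Let $T$ be closed with cost at most $m^*$, and let $w$ be supported on $T$. Then*

$$\sum_r\operatorname{cost}(X_r^T)\le C\operatorname{cost}(T)/\mu,\qquad\frac1R\sum_r\|S_r^{[T]}w\|^2\le4P\|w\|^2 .$$

*Proof.* Fix an address $a$ and apply (H2) to $T_a$. Each crowded coordinate with address $a$ receives more than $\mu$ of the edges counted there, and each edge feeds $P$ coordinates. This gives the first bound.

For the second bound we use the ordering argument of [BGIKS08]. Sort $T_a$ by decreasing $|w_{u,a}|$. Call an edge *late* if its bucket contains an earlier index. By (H1), the first $q$ indices have at most $\varepsilon Rq$ late edges. Summation by parts gives

$$\sum_{(u,r)\text{ late}}w_{u,a}^2\le\varepsilon R\sum_uw_{u,a}^2 .$$

An uncrowded coordinate is a sum of at most $\mu$ late terms and at most one other term. Its square is at most $2\mu$ times the sum of the late squares, plus twice the remaining square. Summing over all coordinates and repetitions gives at most $2PR(\mu\varepsilon+1)\|w\|^2\le4PR\|w\|^2$. ∎

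### 4.2 The measurement matrix

Each hashed signal is compressed by an independent matrix $G_{jr}\in\mathbb R^{m_j\times M}$ from Appendix C. Products with $G_{jr}$ and its transpose take time $O(Mn^{23\beta})=O(kn^{40\beta})$. For $w$ supported on a closed set $T$, define its *interference* in stage $j$ by

$$\mathcal I_j(w;T)=\frac1{R_j}\sum_r\big\|(G_{jr}^TG_{jr}-I)\,S_{jr}^{[T]}w\big\|_{(s_j)} .$$

**Lemma 5.** *With probability at least $1-n^{-3}$, the following hold.*

- **(G1)** *Every $G_{jr}$ satisfies the hypothesis of Theorem 1 with $s=s_j$ and $\delta=1/\lambda_j$.*
- **(G2)** *For all $l<J$, all closed $T$ of cost at most $\lambda_ls_l$, and all $w$ supported on $T$,*

$$\sum_{j>l}\alpha_j^2\,\mathcal I_j(w;T)^2\le C\|w\|^2/\lambda_l^2 .$$

The proof is in Appendix B. Fix such matrices, and let $A$ be the vertical concatenation of the blocks

$$\frac{\alpha_j}{\sqrt{6PR_j}}\;G_{jr}S_{jr}\qquad(0\le j<J,\ r\in[R_j]).$$

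It has $\sum_jR_jm_j\le2m^*\sum_j\alpha_j^2=O(k)$ rows. A column of $S_{jr}$ has squared norm $P$ and lies in $\mathcal F_{s_j}$. By (G1), its image has squared norm at most $2P$. Hence every column of $A$ has norm at most 1.

After rescaling the blocks of $y=Ax+e$, the decoder has vectors

$$y_{jr}=G_{jr}S_{jr}x+e_{jr},\qquad\sum_j\frac{\alpha_j^2}{R_j}\sum_r\|e_{jr}\|^2=6P\|e\|^2 . \tag{4}$$

### 4.3 One stage of the decoder

**Algorithm 2 (Stage)** Weak recovery of the residual $x-\hat x$

```
function Stage(j, y, x̂, τ')
    sample an odd number Θ(log n) of repetitions from [R], with replacement
    for each sampled r do
        (ẑ_r, L_r) ← InnerRecover(y_jr − G_r S_r x̂, G_r, s, τ')
        v^(r) ← 0
        for each array (b, a) of ẑ_r do
            for p = 1..P: q_p ← position of an entry of largest magnitude in row p
            if q_1..q_P are the digits of some u ∈ [n] with π_r(u) = b then
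                v^(r)[u, a] ← entry (1, q_1) of the array
    return the coordinatewise median of the sampled v^(r)
```

**Theorem 2.** *Let $v=x-\hat x$, let $W$ be closed with cost at most $t_j$, and put $\nu=v_{W^c}$. Suppose $\nu=\sum_{l<j}w_l$, where $w_l$ is supported on a closed set $T_l$ of cost at most $\lambda_ls_l$. Let $\tau'\ge h$ and*

$$\eta_j=\frac1{R_j}\sum_r\|e_{jr}\|+\sum_{l<j}\Big(\mathcal I_j(w_l;T_l)+\frac{\|w_l\|}{\lambda_j}\Big)+2^{-\tau'}n\|v\| .$$

*With probability at least $1-n^{-3}$ over the sample, the output $\tilde v$ of Stage has the following property. There are closed sets $W',T_j$ and a vector $f\ge0$ supported on $T_j$ such that:*

1. *$W\cup W'\cup\operatorname{supp}\tilde v\subseteq T_j$, $\ \operatorname{cost}(T_j)\le Cs_j$, and $\operatorname{cost}(W')\le t_{j+1}$.*
2. *$|v_i-\tilde v_i|\le|\nu_i|+f_i$ for all $i\notin W'$.*
3. *$\|f_T\|^2\le C\eta_j^2\min\{1,\operatorname{cost}(T)/t_{j+1}\}$ for all closed $T$.*

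*If Stage uses all repetitions instead of a sample, the conclusion always holds.*

*Proof.* Define $\hat z_r$, $L_r$ and $v^{(r)}$ for all $r\in[R]$, whether sampled or not. Write $\eta=\eta_j$.

*Step 1: most inner recoveries succeed.* For each $r$, put $z_1=\sum_{l<j}S_r^{[T_l]}w_l$ and $z_0=S_rv-z_1$. Then $z_0$ is supported on the closed set $Z_r$ formed by the image of $W$ and the sets $X_r^{T_l}$.

By Lemma 4 and (3), the average over $r$ of $\sum_l\operatorname{cost}(X_r^{T_l})$ is at most $Ct/\lambda^3$. Hence, for all but $R/40$ repetitions,

$$\operatorname{cost}(Z_r)\le(P+1)t\le s/\lambda^2,$$

and Theorem 1 applies.

We have $\|z_0\|\le n\|v\|+\|z_1\|$ and $2^{-\tau'}\le1/\lambda$. By Lemma 4, the average of $\|z_1\|$ is at most $C\sum_l\|w_l\|$. So the right side of Theorem 1 has average at most $C\eta$. By Markov's inequality, all but $R/20$ repetitions are *good*, meaning that

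$$\hat z_r=(S_rv)_{L_r\cup Z_r}+\xi_r\quad\text{with}\quad\|\xi_r\|\le C\eta . \tag{5}$$

*Step 2: the candidates.* Let $\Omega$ consist of $W$ and all $(u,a)$ such that $L_r$ meets the array $(\pi_r(u),a)$ for at least $R/20$ values of $r$. This set is closed. Let $X_a$ be the set of buckets $(r,b)$ for which $L_r$ meets the array $(b,a)$. Then $\sum_a\operatorname{wt}(a)|X_a|\le Rs$, so (H3) gives $\operatorname{cost}(\Omega)\le Cs$.

Define

$$T_j=\{(u,a):\ \pi_r(u)\in\pi_r(\Omega_a)\text{ for more than }2\varepsilon R\text{ values of }r\}.$$

This set is closed and contains $\Omega$. Moreover, $|(T_j)_a|\le2|\Omega_a|$. Otherwise, $\Omega_a$ together with $|\Omega_a|$ further elements of $(T_j)_a$ would occupy fewer than $(2-2\varepsilon)R|\Omega_a|$ buckets, contradicting (H1). Thus $\operatorname{cost}(T_j)\le Cs$.

*Step 3: the exceptional set.* Put $T^*=\bigcup_{l<j}T_l$, which has cost at most $m^*$. For $i=(u,a)\in\Omega$, a repetition $r$ can have two defects:

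- (i) the bucket $(r,\pi_r(u))$ contains another element of $(T_j)_a$;
- (ii) that bucket contains more than $\mu$ elements of $T^*_a$.

Let $E$ be the set of $i\in\Omega$ for which one of the defects occurs at least $R/20$ times. Both defects persist when $a$ is replaced by its parent, so $E$ is closed.

By (H1), at most $2\varepsilon R|(T_j)_a|$ edges of $(T_j)_a$ end in a bucket shared within that set. So defect (i) accounts for at most $40\varepsilon|(T_j)_a|$ elements of $E_a$. By (H2), at most $C|T_a^*|/\mu\le Rs$ buckets cause defect (ii). By (H3), they account for at most $C|T_a^*|/(\mu R)$ elements. Using (3),

$$\operatorname{cost}(E)\le C\Big(\varepsilon s+\frac{m^*}{\mu R}\Big)\le\frac{Ct}{\lambda^3}\le\frac{t_{j+1}}2 .$$

Call $r$ *clean for* $i\in\Omega\setminus E$ if it is good and has neither defect. Each such $i$ has at least $17R/20$ clean repetitions.

*Step 4: the error in clean repetitions.* For $r$ clean for $i=(u,a)$, put

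$$\Delta_r(i)=\max_{p,q}\big|(\xi_r)_{(\pi_r(u),p,q),a}\big|+\sum_{u'\ne u:\ \pi_r(u')=\pi_r(u)}|v_{u',a}| .$$

For fixed $r$, different such $i$ use different arrays. Every node $(u',a)$ in the sum lies outside $T_j$, so $v_{u',a}=\nu_{u',a}$. At most $\mu$ terms of the sum are nonzero, because defect (ii) is absent. By the definition of $T_j$, each node $(u',a)$ occurs for at most $2\varepsilon R$ pairs $(i,r)$. Cauchy–Schwarz now gives

$$\sum_i\sum_{r\text{ clean for }i}\Delta_r(i)^2\le2\sum_{r\text{ good}}\|\xi_r\|^2+4\mu\varepsilon R\|\nu\|^2\le CR\eta^2 .$$

The last step uses $\mu\varepsilon=\lambda^{-2}$ and $\|\nu\|/\lambda\le\eta$.

Define $g_i\ge0$ by $g_i^2=\frac{80}R\sum_{r\text{ clean for }i}\Delta_r(i)^2$ on $\Omega\setminus E$, and set $g_i=0$ elsewhere. Then $\|g\|\le C\eta$. By Markov's inequality, each $i\in\Omega\setminus E$ has at least $4R/5$ clean repetitions with $2\Delta_r(i)\le g_i$.

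*Step 5: the median.* Let $I_i=\{v_i\}$ for $i\in W$. For $i\notin W$, let $I_i$ be the interval between $0$ and $v_i$. We claim that for every $r$ clean for $i$,

$$\operatorname{dist}(v_i^{(r)},I_i)\le2\Delta_r(i).$$

If $v_i^{(r)}\ne0$, it is an entry of $\hat z_r$ in $L_r$. By (5), it is within $\Delta_r(i)$ of $v_i$. If $v_i^{(r)}=0$, the claim could fail only when $i\in W$ and $|v_i|>2\Delta_r(i)$. In that case the entries $(p,u_p)$ of the array lie in $Z_r$. By (5), they have magnitude greater than $\Delta_r(i)$, while all other entries have magnitude at most $\Delta_r(i)$. The decoder then finds $u$ and sets $v_i^{(r)}\neq0$, a contradiction.

So for $i\in\Omega\setminus E$, at least $4R/5$ of the values $v_i^{(r)}$ lie within distance $g_i$ of $I_i$. For $i\notin\Omega$, at least $19R/20$ of them are zero. By Hoeffding's inequality and a union bound over at most $n^2$ coordinates, with probability at least $1-n^{-3}$ each of these statements holds for a majority of the sample.

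If a majority of values lies in an interval, so does their median. Therefore $\operatorname{supp}\tilde v\subseteq\Omega$, and

$$|v_i-\tilde v_i|\le|\nu_i|+g_i\qquad\text{for all }i\notin E .$$

*Step 6: removing the concentrated part of $g$.* If $g=0$, take $W'=E$ and $f=0$. Otherwise put $\theta=2\|g\|^2/t_{j+1}$. Let $E'$ maximize $\|g_{E'}\|^2-\theta\operatorname{cost}(E')$ over closed subsets of $\Omega$, and let $f=g_{(E')^c}$.

Comparison with the empty set gives $\operatorname{cost}(E')\le t_{j+1}/2$. For closed $T$, comparison with $E'\cup(T\cap\Omega)$ gives $\|f_T\|^2\le\theta\operatorname{cost}(T)$. Also $\|f\|\le\|g\|\le C\eta$. All three conclusions hold with $W'=E\cup E'$. ∎

## 5 Compressive Sensing Recovery

The full decoder starts with $\hat x=0$. For $j=0,\dots,J-1$, it adds $\mathrm{Stage}(j,y,\hat x,\tau')$ to $\hat x$, where $\tau'=\tau+(4J+2)h$.

**Theorem 3.** *Fix $d\ge2$ and $0<\gamma\le1/2$, and let $\log_dn\le k\le n$. There are a random matrix $A$ with $O(k)$ rows and a randomized decoder such that the following holds with probability at least $1-1/n$ over $A$.*

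*All columns of $A$ have norm at most 1. For every $x\in\mathcal M_k$, every $e$, and every integer $\tau\ge1$, the decoder runs on $y=Ax+e$ in time $O(kn^\gamma\tau)$. With probability at least $1-1/n$ over its own coins, it returns $\hat x\in\mathcal M_{O(k)}$ with*

$$\|x-\hat x\|_2\le O\big(\sqrt{\log\log k}\big)\,\|e\|_2+2^{-\tau}\|x\|_2 .$$

*For each fixed $1\le p<2$, the same output satisfies*

$$\|x-\hat x\|_p\le O_p(k^{1/p-1/2})\big(\|e\|_2+2^{-\tau}\|x\|_2\big).$$

*A deterministic decoder achieves these bounds for all $x$ and $e$ in time $O(k^2n^\gamma\tau)$.*

*Proof.* Assume the conclusions of Lemmas 3 and 5. The number of rows and the column norms were checked in Section 4.2.

*The induction.* Let $v_j$ be the residual before stage $j$. Let $W_0$ be a closed set of cost at most $K$ containing $\operatorname{supp}x$. Apply Theorem 2 successively. Denote its set $W'$ by $W_{j+1}$ and its vector $f$ by $f_j$, and put

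$$\nu_j=(v_j)_{W_j^c},\qquad w_j=\nu_{j+1}-\nu_j .$$

Then $\nu_0=0$. By conclusion 1, $w_j$ is supported on $T_j$, whose cost is at most $Cs_j\le\lambda_js_j$. So the hypotheses of the next stage hold. All stages succeed with probability at least $1-Jn^{-3}$.

Since $t_J<h$, the set $W_J$ is empty and $x-\hat x=\nu_J$. Conclusion 2 gives, coordinatewise,

$$|\nu_j|\le\sum_{l<j}f_l . \tag{6}$$

The output is supported on $\bigcup_jT_j$, which has cost at most $m^*$. By Lemma 1(c), $\hat x\in\mathcal M_{O(k)}$.

*The precision term.* We have $\|G_{jr}\|\le\sqrt{2M}\le2n$, $\|S_{jr}\|\le n$, $R_j\le n^2$ and $\|e_{jr}\|\le n\|e\|$. Also $\|\tilde v\|^2\le\sum_r\|\hat z_r\|^2$. The last claim of Theorem 1 therefore gives $\|v_{j+1}\|+\|e\|\le n^4(\|v_j\|+\|e\|)$. By the choice of $\tau'$,

$$\omega:=2^{-\tau'}n\max_j\|v_j\|\le2^{-\tau}(\|x\|+\|e\|)/n .$$

*The stage errors.* Let $Z^2=\sum_j\alpha_j^2\eta_j^2$. Then $\eta_j\le2^{j/2}Z$, so (6) gives $\|w_l\|\le C2^{l/2}Z$. Apply Minkowski's inequality to the definition of $\eta_j$, and use (4), (G2) and (2):

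$$Z\le C\|e\|+C\sum_l\frac{\|w_l\|}{\lambda_l}+C\omega\le C(\|e\|+\omega)+\frac C\Lambda Z .$$

Since $\Lambda$ is large, $Z\le C(\|e\|+\omega)$.

*Adding the errors.* For $l\le j$, conclusion 3 gives

$$\langle f_l,f_j\rangle\le\|(f_l)_{T_j}\|\,\|f_j\|\le C\eta_l\eta_j\min\Big\{1,\sqrt{s_j/t_{l+1}}\Big\}.$$

If $j\ge l+5$, then $\lambda_{j-4}\cdots\lambda_{j-1}\ge\lambda_j^{4/(1+\beta)^4}\ge\lambda_j^3$. Hence

$$\frac{s_j}{t_{l+1}}=\frac{\lambda_j^3}{\lambda_{l+1}\cdots\lambda_{j-1}}\le4^{-(j-l-5)} .$$

So $\langle f_l,f_j\rangle\le C2^{-|j-l|}\eta_l\eta_j$ for all $l$ and $j$. By (6) and $\alpha_j^2\ge1/J$,

$$\|x-\hat x\|^2\le\Big\|\sum_jf_j\Big\|^2\le C\sum_j\eta_j^2\le CJZ^2 .$$

This proves the $\ell_2$ bound, since $C\sqrt J\le n$.

For $p<2$, Hölder's inequality and $s_j\le m^*/\lambda_j$ give

$$\|f_j\|_p\le C(m^*/\lambda_j)^{1/p-1/2}\,2^{j/2}Z .$$

The $\lambda_j$ grow doubly exponentially, so the sum over $j$ is $O_p(k^{1/p-1/2})Z$.

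*Running time.* The decoder processes $O(J\log n)$ repetitions. Each takes $\tau'$ iterations of cost $O(kn^{40\beta})$. Hashing the current estimate, reading the arrays and computing medians take $M\operatorname{polylog}n$ time in total. The overall time is $O(kn^\gamma\tau)$. The deterministic decoder processes all $\sum_jR_j=O(k)$ repetitions instead. ∎

Starting from this estimate, a few iterations of the earlier algorithm remove the factor $\sqrt{\log\log k}$.

**Corollary 1.** *With $O(k)$ additional rows, Theorem 3 also holds with the error bound (1) and a randomized decoder running in time*

$$O\big(kn^\gamma\tau+n\log n\cdot\min\{\tau,\log\log\log k\}\big).$$

*Proof.* We use the following result of [HIS14, Section 5] and [HIS15]. There are constants $c,\delta>0$ such that, if $A'$ has the $(\delta,ck')$-model-RIP and $v\in\mathcal M_{k'}$, then $O(i)$ iterations of their algorithm AM-IHT on $A'v+e'$ return an estimate in $\mathcal M_{ck'}$ with error at most $2^{-i}\|v\|+C\|e'\|$. An iteration takes time $O(n\log n+k'\log^2n)$, plus $O(1)$ products with $A'$ and its transpose.

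Choose $k'=O(k)$ so that $x$ and $x-\hat x$ lie in $\mathcal M_{k'}$. Following [HIS14, Theorem 8], put $A'=G\Psi$. Here $\Psi$ is a subsampled Hadamard matrix with $O(k\log^4n)$ rows and the $(\delta/3,ck')$-RIP (see Appendix C). The matrix $G$ comes from Theorem 4 and has $O(k)$ rows. Either factor is omitted if it would not reduce the dimension.

The image $\Psi\mathcal M_{ck'}$ is a union of $\exp(O(k))$ subspaces of dimension $O(k)$. Theorem 4 and a union bound over their $1/4$-nets show that $G$ preserves squared norms on this image up to $1\pm\delta/3$. So $A'$ has the required model-RIP, and products with it take time $O(n\log n+kn^{24\beta})$.

Stack $A$ and $A'$, and divide by 2 to keep the column bound. If $\tau\le\log_2J$, run AM-IHT alone with $i=\tau$. Otherwise, run the decoder of Theorem 3, and then run AM-IHT on the residual with $i=\lceil\log_2J\rceil$. ∎

## A Forests

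*Proof of Lemma 1.* (a) Describe each nonempty tree by its index, using $2h$ bits. Then list, for each of its nodes in preorder, $d$ bits saying which children are present. The whole description has at most $(d+2)t$ bits.

(b) List $T$ in preorder. Cut the list into consecutive runs of weight at most $s/2+h$, with all but the last of weight at least $s/2$. Closing a run adds only ancestors of its first node. So each closure costs at most $s/2+3h\le s$. There are at most $2\operatorname{cost}(T)/s+1\le3\operatorname{cost}(T)/s$ runs, and each contributes at most $\|z\|_{(s)}^2$.

(c) For a node at depth $\Delta$, define its *anchor* $u$ as its ancestor at depth $\max\{0,\ell(\lfloor\Delta/\ell\rfloor-1)\}$. The path from $u$ to the node has length less than $2\ell$, so it is an address $a\in V$. Let $\iota$ send the node to $(u,a)$.

Let $\Omega$ be a rooted subtree with at most $k$ nodes. Each element of the closure of $\iota(\Omega)$ names a node of $\Omega$, and each node is named at most twice. Every anchor used, other than the root, starts a downward path of $\ell$ nodes in $\Omega$. These paths are disjoint, so at most $1+k/\ell$ anchors are used. The closure therefore costs at most

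$$K=\lceil2k+h(1+k/\ell)\rceil\le Ck .$$

Conversely, the weight $h$ of a root in the forest pays for the path from the root of the original tree to the corresponding anchor. ∎

## B Properties of the measurement matrix

### B.1 The hash functions

*Proof of Lemma 3.* Fix a stage. By (2), $3m^*/(\varepsilon B)\le n^{-\beta}$ and $\varepsilon R\ge\Lambda$.

For (H1), fix $Y$ of size $q\ge1$ and reveal its edges one at a time. Each edge ends in an already occupied bucket with conditional probability at most $q/B$. With $g=\lceil\varepsilon Rq\rceil$, the failure probability is at most

$$\binom{Rq}{g}(q/B)^g\le\Big(\frac{3q}{\varepsilon B}\Big)^g\le n^{-\beta\Lambda q}.$$

There are at most $n^q$ such sets, so the total failure probability is at most $n^{-5}$.

Next, let $c=10/\beta$, and let $\mathrm{ed}(Y,X)$ count the edges from $Y$ into a set $X$ of buckets. We claim that, with probability at least $1-n^{-5}$,

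$$\mathrm{ed}(Y,X)\le c(|Y|+|X|)\qquad\text{for all }X\text{ and all }|Y|\le m^*. \tag{7}$$

For fixed nonempty sets, the count is a sum of independent indicators with mean $|Y||X|/B$. By the Chernoff bound, it reaches $g=c(|Y|+|X|)$ with probability at most $(3|Y||X|/(Bg))^g\le n^{-\beta g}$. Since $RB\le n^3$, there are at most $n^{3(|Y|+|X|)}$ pairs of sets of the given sizes. A union bound proves (7).

For (H2), let $X$ be the set of buckets containing more than $\mu$ elements of $Y$. Since $\mu\ge2c$, we have $c|X|\le\mathrm{ed}(Y,X)/2$. So (7) gives $\mathrm{ed}(Y,X)\le2c|Y|$.

For (H3), suppose some set $Y$ of $\lfloor40c|X|/R\rfloor+1\le m^*$ indices has at least $R/20$ edges per index ending in $X$. Then (7) gives $(R/20-c)|Y|\le c|X|$. Since $R\ge40c$, this implies $|Y|\le40c|X|/R$, a contradiction.

Finally, take a union bound over the $J$ stages. ∎

### B.2 Interference

*Proof of Lemma 5.* Consider one matrix $G=G_{jr}$, with its event $\mathcal E$ from Theorem 4. Recall that $m\ge\lambda^3s$, $s\ge h$ and $\lambda=O(n^\beta)$.

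*Property (G1).* Take a $1/4$-net of the unit sphere on each closed set of cost at most $3s$. By Lemma 1(a), the nets have $\exp(Cs)$ points in total. By Theorem 4, with probability at least $1-2n^{-10}$, the event $\mathcal E$ holds and all these points have their norms preserved to within

$$\phi_0=n^{-2\beta}+C\lambda^{-3/2}\le1/(6\lambda).$$

The norm of a symmetric matrix is at most twice the maximum absolute value of its quadratic form on a $1/4$-net. Hence each corresponding principal submatrix of $G^TG-I$ has norm at most $6\phi_0\le1/\lambda$. This gives (G1) for $G$. Call this event $\mathcal E_{jr}$. There are $O(n)$ pairs $(j,r)$, so all these events hold with probability at least $1-n^{-8}$.

*One fixed vector.* Let $z$ be any fixed unit vector, and put $X=\mathbf 1_{\mathcal E_{jr}}\|(G^TG-I)z\|_{(s)}$. We claim that

$$\Pr\big[X>1/\lambda+C\zeta/\sqrt m\big]\le\exp(-\zeta^2)\qquad(\zeta\ge1). \tag{8}$$

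Let $\mathcal N$ be a union of $1/2$-nets of the unit spheres on the closed sets of cost at most $s$. Put $\phi=n^{-2\beta}+C(\sqrt s+\zeta)/\sqrt m$. On $\mathcal E$, except with probability $\exp(-\zeta^2)$, the norms of $z$ and of all $w\pm z$ with $w\in\mathcal N$ are preserved up to a factor $1\pm\phi$.

If $\phi\le1$, polarization gives $|\langle Gw,Gz\rangle-\langle w,z\rangle|\le3\phi$ on $\mathcal N$, so $X\le6\phi$. If $\phi>1$, then (G1) gives $X\le2\|Gz\|+1\le5\phi$. This proves (8).

*Property (G2).* Fix $l$, $T$ and a unit vector $w$ supported on $T$. Put $z_{jr}=S_{jr}^{[T]}w$. By (8), on $\mathcal E_{jr}$ we have

$$\|(G_{jr}^TG_{jr}-I)z_{jr}\|_{(s_j)}\le\|z_{jr}\|\big(1/\lambda_j+\psi_{jr}/\sqrt{m_j}\big),$$

where the $\psi_{jr}\ge0$ are independent and have subgaussian norm at most $C$. Lemma 4 gives $\sum_r\|z_{jr}\|^2\le4PR_j$, and we have $\sqrt{m_j}\ge\lambda_j$. So when all events $\mathcal E_{jr}$ hold,

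$$\mathcal I_j(w;T)\le\frac C{\lambda_j}+\Xi_j,\qquad\Xi_j=\frac1{R_j\sqrt{m_j}}\sum_r\|z_{jr}\|\,(\psi_{jr}-\mathbb E\psi_{jr}).$$

The $\Xi_j$ are independent. Each is a sum of independent centered subgaussian variables, so its squared subgaussian norm is at most $C/(R_jm_j)\le C/(\alpha_j^2m^*)$. Therefore

$$\mathbb E\exp\Big(\frac{m^*}C\sum_{j>l}\alpha_j^2\Xi_j^2\Big)\le2^J .$$

By Markov's inequality, $\sum_{j>l}\alpha_j^2\Xi_j^2\le C/\lambda_l^2$, except with probability

$$2^J\exp(-m^*/\lambda_l^2)\le2^J\exp(-\lambda_l^{15}s_l).$$

This gives (G2) for $w$.

Now take a union bound over $l$, over $T$, and over a $1/2$-net of unit vectors on $T$. For each $l$ there are $\exp(C\lambda_ls_l)$ choices, and $J\le h\le s_l$. So the total failure probability is at most $n^{-8}$. For fixed $T$, the square root of the left side of (G2) is a seminorm in $w$. The bound therefore extends from the net to the sphere at the cost of a factor 2. ∎

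## C Construction of a fast inner matrix

The inner matrices need Gaussian-type concentration, but we can afford a small polynomial overhead in time. The construction combines three known ideas: a Hadamard transform followed by a sparse Gaussian matrix [AC09], spreading by an uncertainty principle and an expander [Ind07], and splitting a vector into blocks by magnitude [KW11].

Let $H$ be the orthogonal Walsh–Hadamard matrix of order $N$, and let $H_I$ consist of its rows in $I$. We use the following result ([RV08]; see [FR13, Chapter 12]). If $I$ is a uniformly random set of $q\ge C\delta^{-2}r\ln^4N$ rows, then $\sqrt{N/q}\,H_I$ has the $(\delta,r)$-RIP with probability at least $1-N^{-\ln^3N}$.

Splitting $q$ columns into groups of size $r$ shows that, with the same probability, any $q$ columns of this matrix have squared operator norm at most $C\ln^4N$. If $q$ is too small to take $r=1$, this holds because the columns are unit vectors.

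**Theorem 4.** *Let $m\le M\le n^2$. There are a random matrix $G\in\mathbb R^{m\times M}$ and an event $\mathcal E$ of probability at least $1-n^{-10}$ such that, for every fixed unit vector $z$ and every $\zeta\ge1$,*

$$\Pr\Big[\mathcal E\ \text{ and }\ \big|\|Gz\|-1\big|>n^{-2\beta}+C\zeta/\sqrt m\Big]\le\exp(-\zeta^2).$$

*Products with $G$ and $G^T$ take time $O(Mn^{23\beta})$.*

*Proof.* Let $N$ be a power of two in $[Mn^{14\beta},2Mn^{14\beta}]$, and let $D=\lceil n^{9\beta}\rceil$. Choose independently:

- uniformly random row sets $I$ and $I'$ of sizes $M$ and $m$;
- uniformly random translations $\Pi_1,\dots,\Pi_D$ of $\mathbb F_2^{\log_2N}$;
- standard Gaussian vectors $g^{(1)},\dots,g^{(D)}\in\mathbb R^N$.

Define

$$F=H_I^T,\qquad\Gamma=\frac1{\sqrt D}\sum_i\operatorname{diag}(g^{(i)})\Pi_i,\qquad\Phi=\sqrt{\frac Nm}\,H_{I'},\qquad G=\Phi\Gamma F .$$

A product takes time $O(ND+N\log N)=O(Mn^{23\beta})$.

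Put $\kappa=C\log^4n$ and $\bar\Pi=\frac1D\sum_i\Pi_i$. Let $\mathcal E$ be the event that:

1. any $M$ rows of $F$ have squared operator norm at most $\kappa M/N$, and any $m$ columns of $\Phi$ have squared operator norm at most $\kappa$;
2. the eigenvalues of $\bar\Pi$ on nonconstant characters have magnitude at most $\sqrt{\kappa/D}$;
3. all entries of the vectors $g^{(i)}$ have magnitude at most $\sqrt\kappa$.

Each eigenvalue in item 2 is an average of $D$ independent signs. So the cited result, Hoeffding's inequality and the Gaussian tail bound give $\Pr[\mathcal E]\ge1-n^{-10}$. Condition on row sets and translations satisfying items 1 and 2.

*The variance profile.* Let $p$ be the probability vector with entries $(Fz)_b^2$. Then $\Gamma Fz=\sigma\circ g$, where $\circ$ is the entrywise product, $\sigma_b=\sqrt{(\bar\Pi p)_b}$, and $g$ is a standard Gaussian vector. Where $\sigma_b=0$, we take $g_b=g_b^{(1)}$. Item 3 and Cauchy–Schwarz give $\|g\|_\infty^2\le D\kappa$.

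Write $p=p'+p''$, where $p'$ holds the $M$ largest entries. Item 1 gives $\|p'\|_1\le\kappa M/N$, and hence $\|p''\|^2\le\|p''\|_\infty\le\kappa/N$. Put $\omega=\sigma-\mathbf 1/\sqrt N$. Applying item 2 to $p''$ gives

$$\|\omega\|^2\le\|\bar\Pi p-\mathbf 1/N\|_1\le\frac{2\kappa M}N+\frac\kappa{\sqrt D}\le3\kappa n^{-9\beta/2}. \tag{9}$$

*The main term.* We have

$$Gz=\Phi g/\sqrt N+\Phi(\omega\circ g).$$

The first summand is Gaussian with covariance $I/m$. Its norm is within $C\zeta/\sqrt m$ of 1, except with probability $\exp(-\zeta^2)/2$.

*The remainder.* Split the coordinates into blocks $Y_0,Y_1,\dots$ of size $m$ (the last may be smaller), in order of decreasing $|\omega_b|$. Every translate of $Y_0$ has $p$-mass at most $\kappa M/N$. Hence

$$\|\omega_{Y_0}\|^2\le\sum_{b\in Y_0}(\sigma_b^2+1/N)\le2\kappa M/N .$$

On $\mathcal E$, it follows that

$$\|\Phi(\omega_{Y_0}\circ g)\|^2\le2\kappa^3DM/N\le n^{-4\beta}/4 .$$

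For the other blocks, let $\Theta=\Phi\operatorname{diag}(\omega_{Y_0^c})$. Its Frobenius norm is at most $\|\omega\|\le n^{-2\beta}/2$, by (9). Its operator norm satisfies

$$\|\Theta\|^2\le\kappa\sum_{i\ge1}\|\omega_{Y_i}\|_\infty^2\le\kappa\|\omega\|^2/m\le1/m .$$

Gaussian concentration gives $\|\Theta g\|\le n^{-2\beta}/2+C\zeta/\sqrt m$, except with probability $\exp(-\zeta^2)/2$. Adding the three estimates proves the theorem. ∎
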